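# Global Convergence of Randomly Initialized EM for Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor analysis is routinely fitted with the EM algorithm of Rubin and Thayer (1982). Whether EM reaches the global maximum of the likelihood has been understood only for a single factor or for equal noise variances. We study this question for any number of factors and unknown, unequal noise variances. Firstly, we prove that randomly initialized EM converges exponentially fast to the global maximum, with high probability, if the sample correlation matrix is non-degenerate and its $k$-th eigenvalue sufficiently exceeds the next one. The algorithm is unmodified and the variances are unconstrained. The model may be misspecified, and there may be far fewer observations than variables. Secondly, we show that the initialization matters as soon as there are two factors. For an exact two-factor model with five positively correlated variables, population EM fails from an open set of starting points. The known one-factor theorem therefore does not extend to several factors.

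## 1 Introduction

### 1.1 Factor analysis

Factor analysis explains the correlations among $d$ observed variables through $k<d$ latent ones. It is a standard tool in psychometrics, econometrics and neuroscience. The model is

$$x=Wz+\epsilon,\qquad z\sim\mathcal N(0,I_k),\qquad \epsilon\sim\mathcal N(0,\Psi),$$

where $W\in\mathbb R^{d\times k}$ contains the loadings, $\Psi=\mathrm{diag}(\psi_1,\dots,\psi_d)\succ0$ contains the noise variances, and $z$ and $\epsilon$ are independent.

If the $\psi_i$ are constrained to be equal, the maximum likelihood estimate (MLE) is given by an eigendecomposition (Tipping and Bishop, 1999). Otherwise there is no closed form. The likelihood is not concave, and it can have local maxima on the boundary $\psi_i=0$, called *Heywood cases*.

Rubin and Thayer (1982) derived EM for this model and reported several local maxima in an example. Bentler and Tanaka (1983) disputed that interpretation. The underlying question is when EM finds the global maximum. To our knowledge, it has remained open for every $k\ge2$.

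### 1.2 Contributions and organization

General EM theory concerns stationary points (Wu, 1983), as do the guarantees for the alternative algorithm of Khamaru and Mazumder (2019). The closest result is that of Dagan, Kandiros and Daskalakis (2022), who prove global convergence of EM for a correctly specified model with one factor. For several factors, Bai and Li (2012) develop the statistical theory of the MLE with variances restricted to a compact interval. They compute it by EM, without a global guarantee. Barigozzi and Luciani (2019) study the asymptotic statistical accuracy of EM started from principal components.

Our contributions are the following.

- In Section 2, we give a checkable spectral condition under which the unconstrained MLE exists, is unique up to rotation, and is not a Heywood case (Proposition 1).
- In Section 3, we prove that under this condition randomly initialized EM converges exponentially to the MLE, for any $k$ (Theorem 1). The rate has the optimal dependence on the largest eigenvalue. For strong factors, on the order of $k^2\log d$ observations suffice for the condition to hold (Corollary 2).
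- In Section 4, we show that convergence from almost every initialization is false for $k=2$, even with infinite data and under our spectral condition (Theorem 2).

The proofs borrow several ideas. The link between EM and power iteration for isotropic noise goes back to Roweis (1998). Datta, Gagnon and Maire (2025) analyze variational inference for one-component Bayesian PCA by separating a direction, which follows a power iteration, from a scale. We use a subspace version of this separation, in which the iterated matrix changes at every step. That a small random initialization imitates a spectral method was exploited by Wu and Zhou (2021) and by Stöger and Soltanolkotabi (2021). We also use the profile likelihood of Jöreskog (1967) and an eigenvalue bound of Lehmann (1963).

## 2 Maximum likelihood and EM

Let $S\succeq0$ be the sample covariance matrix, with positive diagonal. Maximizing the likelihood amounts to minimizing

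$$f(W,\Psi)=\log\det C+\mathrm{tr}(C^{-1}S),\qquad C=WW^\top+\Psi .$$

Write $f^*=\inf f$ and $P=\Psi^{-1}=\mathrm{diag}(p_1,\dots,p_d)$. The E-step computes

$$M=I_k+W^\top PW,\qquad R=M^{-1}W^\top P,\qquad Q=M^{-1}+RSR^\top ,$$

and the M-step returns

$$W_+=SR^\top Q^{-1},\qquad \Psi_+=\mathrm{diag}(S-W_+QW_+^\top).\tag{1}$$

We denote the iterates by $(W_t,\Psi_t)$. The iteration commutes with rescaling the variables, so we take $S$ to be a **correlation matrix**. Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $S$. Let $\Pi$ be the projector onto the span $\mathcal T$ of its first $k$ eigenvectors, and put $N=(I-\Pi)S$. Then $\delta_i=N_{ii}$ is the variance of variable $i$ that $k$ principal components leave unexplained.

**Assumption 1.** For some $\delta\in(0,1]$, we have $\delta_i\ge\delta$ for all $i$, and every principal submatrix of $S$ of size $k+1$ has smallest eigenvalue at least $\delta$.

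**Assumption 2.** $\lambda_k/\lambda_{k+1}\ge 1024\,\delta^{-2}\,k\log(e\lambda_1)$.

Assumption 1 rules out near-exact linear relations. It holds with $\delta=\lambda_d/2$ if $\lambda_d>0$ and $\lambda_k\ge2$, because $N\succeq\lambda_d(I-\Pi)$ and $\Pi_{ii}\le1/\lambda_k$. It can also hold for singular $S$. Assumption 2 says that the scree plot drops after the $k$-th eigenvalue. Neither assumption refers to how the data were generated. We set

$$K=4/\delta .$$

**Proposition 1.** *Under Assumptions 1 and 2, the infimum $f^*$ is attained. All minimizers have the same $WW^\top$ and the same $\Psi=\Psi^*$, and $K^{-1}I\preceq\Psi^*\preceq I$.*

The proof is in Appendix A.

## 3 Theoretical analysis of EM from a random initialization

Assumptions 1 and 2 are in force in the propositions and the theorem of this section. With $H=W^\top PSPW$, we have $Q=M^{-1}(H+M)M^{-1}$. Hence

$$W_+=SPW\,(H+M)^{-1}M,\qquad W_+QW_+^\top=SPW(H+M)^{-1}W^\top PS.\tag{2}$$

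The factor $(H+M)^{-1}M$ is invertible, so the column space of $W$ follows the power iteration

$$\mathrm{span}(W_{t+1})=S\Psi_t^{-1}\,\mathrm{span}(W_t).$$

The difficulty is that $\Psi_t$ depends on the trajectory. A variance that becomes small can pull the column space towards a single variable.

### 3.1 On the directional component

We measure alignment by

$$\tan(W)=\max_{a\ne0}\frac{\|(I-\Pi)Wa\|}{\|\Pi Wa\|},$$

with the value $\infty$ if $\Pi W$ has rank less than $k$. This is the tangent of the largest principal angle between $\mathrm{span}(W)$ and $\mathcal T$. Define

$$\mathcal B=\Big\{(W,\Psi):\ \tan(W)\le\tfrac1{2\sqrt K},\ \ I\preceq P\preceq KI\Big\}.$$

**Proposition 2.** *EM maps $\mathcal B$ into itself.*

The two conditions sustain each other. Bounded precisions keep the column space aligned, and an aligned column space cannot explain any single variable almost perfectly. The set $\mathcal B$ places no restriction on the size or conditioning of $W$.

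### 3.2 On the scaling component and the noise variances

The singular values of $W$ obey two simple bounds.

**Proposition 3.**

1. *If $(W,\Psi)\in\mathcal B$, then $\sigma_{\min}(W_+)^{-1}\le\frac12\sqrt K+\frac12\sigma_{\min}(W)^{-1}$.*
2. *Along any trajectory, with $c=1+\|M_0\|\ge2$, we have $Q_t\succeq c^{-1}I$ and $W_{t+1}W_{t+1}^\top\preceq cS$ for all $t\ge0$.*

Once the scale is controlled, each step removes a fixed fraction of the gap to the global optimum.

**Proposition 4.** *Let $(W,\Psi)\in\mathcal B$ satisfy $\sigma_{\min}(W)\ge1/(2\sqrt K)$ and $WW^\top\preceq cS$, where $c\ge2$. Then*

$$f(W_+,\Psi_+)-f^*\le\Big(1-\frac1{384K^3\lambda_1\log(1+c)}\Big)\big(f(W,\Psi)-f^*\big).$$

Propositions 2–4 are proved in Appendix B.

### 3.3 Global convergence

We initialize with

$$\Psi_0=\mathrm{diag}(S)=I,\qquad W_0=\alpha\Gamma,$$

where $\Gamma$ has independent standard normal entries. For a failure probability $\eta\in(0,1)$, put

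$$\tau=8k^2\sqrt d\,\eta^{-3/2},\qquad T=\Big\lceil\frac{\log\tau}{\log(\lambda_k/(3\lambda_{k+1}))}\Big\rceil .$$

**Theorem 1 (Global exponential convergence).** *Suppose that Assumptions 1 and 2 hold, together with one of the following:*

- *(a) $0<\alpha\le\tau^{-2}(4\lambda_1)^{-T-1}$;*
- *(b) $\alpha>0$ is arbitrary and $\lambda_k/\lambda_{k+1}\ge K\tau$.*

*Define*

$$t_0=T+1+\lceil\log_2(1+\tau^3/\alpha)\rceil,\qquad \ell=\log(3+\|W_0\|^2),\qquad \kappa=1-\frac1{384K^3\lambda_1\ell}.$$

*Then, with probability at least $1-\eta$,*

$$f(W_t,\Psi_t)-f^*\le3Kd\,\ell\,\kappa^{t-t_0}\qquad\text{for all }t\ge t_0 .$$

For fixed $\delta$, EM therefore reaches accuracy $\varepsilon$ in $O(\lambda_1\log(1/\varepsilon))$ iterations, up to logarithmic factors in the other parameters. Note that $\lambda_1\le d$.

**Corollary 1 (Convergence of the parameters).** *On the event of Theorem 1, there is an MLE $(W^*,\Psi^*)$ such that $\|W_t-W^*\|_F+\|\Psi_t-\Psi^*\|_F=O(\kappa^{t/2})$.*

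The assumptions hold for samples from high-dimensional factor models. The true noise may be correlated, in which case the fitted model is misspecified.

**Corollary 2 (Finite samples).** *Consider $n$ independent draws from $\mathcal N(0,\Sigma)$, where $\Sigma=LL^\top+\Omega$ has unit diagonal, $L\in\mathbb R^{d\times k}$, and $\delta_0I\preceq\Omega\preceq bI$ with $\delta_0>0$ and $b\ge1$. There is a universal constant $C_0$ such that, if*

$$\lambda_{\min}(L^\top L)\ge C_0\,\delta_0^{-2}\,b\,k\,(1+d/n)\log d,$$

*then with probability at least $1-1/d$ the uncentered sample correlation matrix satisfies Assumptions 1 and 2 with $\delta=\delta_0/16$.*

For strong factors, $\lambda_{\min}(L^\top L)$ is of order $d/k$. With $\delta_0$ and $b$ fixed, the condition then reads $\min(n,d)\gtrsim k^2\log d$. Theorem 1 and its corollaries are proved in Appendix C.

**Remark (The dependence on $\lambda_1$ is sharp).** At an MLE, the Jacobian of EM is $I-(\nabla^2F)^{-1}\nabla^2f$, where $F$ is the surrogate of Appendix A (Dempster, Laird and Rubin, 1977). Rotate the MLE so that $W^\top PW$ is diagonal. Its largest entry is $\theta_1-1$, where $\theta_1=\|P^{1/2}SP^{1/2}\|\ge\lambda_1$.

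Consider the direction that rescales the corresponding column of $W$. It is $\nabla^2F$-orthogonal to the rotations of $W$. The second derivatives of $f$ and $F$ along it are $4(\theta_1-1)^2/\theta_1^2$ and $2(\theta_1-1)$. The Jacobian thus has an eigenvalue of at least $1-2/\lambda_1$ transverse to the rotations.

## 4 Theoretical analysis of EM from an arbitrary initialization

For one factor with positive loadings, population EM converges to the truth from every interior starting point with positive loadings (Dagan, Kandiros and Daskalakis, 2022). One might expect almost every initialization to work for several factors. This is false.

**Theorem 2 (Spurious attractors for two factors).** *Let $k=2$, and let $d=5$ or let $d\equiv1\pmod 4$ be sufficiently large. There is a correlation matrix $S$ with the following properties.*

1. *All entries of $S$ are positive, and $S$ is the covariance of an exact two-factor model with positive noise variances.*
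2. *There are $\varepsilon>0$ and a non-empty open set of initializations from which $f(W_t,\Psi_t)\ge f^*+\varepsilon$ for all $t$. The same holds for every covariance matrix close enough to $S$.*
3. *For the large values of $d$, $S$ satisfies Assumptions 1 and 2.*

The proof, in Appendix D, exhibits a Heywood case that is a strict local optimum up to rotation. By part 3, the assumptions of Theorem 1 do not remove spurious local optima. The theorem shows that randomly initialized EM avoids them.

## 5 Limitations and broader impact

We have not optimized the constants. The factor $k\log(e\lambda_1)$ in Assumption 2 is needed only to exclude a better optimum outside $\mathcal B$, and it may be removable. We do not know how randomly initialized EM behaves for a correctly specified model with a small eigenvalue ratio. When Assumption 2 holds but condition (b) does not, our proof requires a small initial scale.

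This work is theoretical, and we foresee no direct societal harm.

## Appendix A. The profile likelihood and proof of Proposition 1

In the appendices, $\lambda=\lambda_k$ and $\nu=\lambda_{k+1}$. Since $\nu=\|N\|\ge\delta$, Assumption 2 gives

$$\lambda\ge64K^2\nu\ge256K.\tag{3}$$

### A.1 Three basic facts

**The variance update.** Let $s_i$ be the $i$-th column of $S^{1/2}$. Then $\|s_i\|=1$ and $\mathrm{dist}^2(s_i,\mathcal T)=\delta_i$. With $Y=S^{1/2}PW$, equation (2) reads

$$W_+QW_+^\top=S^{1/2}\,Y(Y^\top Y+M)^{-1}Y^\top S^{1/2}.$$

The matrix $Y(Y^\top Y+M)^{-1}Y^\top$ has norm below one and is dominated by the projector onto $\mathrm{span}(Y)$. Hence $\Psi_+\succ0$ and

$$W_+QW_+^\top\preceq S,\qquad \mathrm{dist}^2(s_i,\mathrm{span}(Y))\le\psi_{+,i}\le1.\tag{4}$$

For a $k$-dimensional subspace $V$ with projector $\Pi_V$, the norm $\|\Pi_V-\Pi\|$ is the sine of the largest principal angle between $V$ and $\mathcal T$. Also, $\mathrm{dist}(s_i,V)\ge\sqrt\delta-\|\Pi_V-\Pi\|$. Consequently,

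$$\|\Pi_{\mathrm{span}(Y)}-\Pi\|\le\sqrt\delta/2\quad\Longrightarrow\quad I\preceq P_+\preceq KI.\tag{5}$$

**The profile likelihood.** Let $\varphi(P)=\min_Wf(W,P^{-1})$. Let $\theta_1\ge\dots\ge\theta_d$ be the eigenvalues of $\tilde S=P^{1/2}SP^{1/2}$, and take a singular value decomposition $P^{1/2}S^{1/2}=\sum_a\sqrt{\theta_a}\,u_av_a^\top$.

We use the following classical fact (Jöreskog, 1967). If $\theta_k>1$, the minimum over $W$ is attained by the matrix with columns $\sqrt{\theta_a-1}\,\Psi^{1/2}u_a$, $a\le k$. The minimizer is unique up to rotation if also $\theta_k>\theta_{k+1}$. With $h(\theta)=\theta-1-\log\theta$, the minimum value is

$$\varphi(P)=\sum_i(p_i-\log p_i)-\sum_{a\le k}h(\theta_a).\tag{6}$$

**The surrogate.** The EM surrogate at $(W,\Psi)$ is

$$F(\bar W,\bar\Psi)=\log\det\bar\Psi+\mathrm{tr}\big[\bar P(S-2\bar WRS+\bar WQ\bar W^\top)\big]+\mathrm{tr}\,Q+\log\det M-k .$$

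By Jensen's inequality, $F\ge f$, with equality at $(W,\Psi)$. Completing the square gives

$$F(\bar W,\bar\Psi)=g(\bar P)+\|\bar P^{1/2}(\bar W-W_+)Q^{1/2}\|_F^2,\qquad g(\bar P)=\sum_i(\bar p_i\psi_{+,i}-\log\bar p_i)+\text{const}.$$

The function $g$ has the unique minimizer $P_+$. With $\Delta=\|P^{1/2}(W_+-W)Q^{1/2}\|_F^2$, we obtain

$$g\ge\varphi,\qquad f(W_+,\Psi_+)\le\min g,\qquad g(P)=f(W,\Psi)-\Delta .\tag{7}$$

In particular, a step decreases $f$ by at least $\Delta$. A step that leaves $f$ unchanged also leaves $\Psi$ unchanged.

### A.2 Convexity on a box

**Lemma 1.** *If $\frac12I\preceq P\preceq2KI$, the second derivative of $\varphi$ at $P$ in a diagonal direction $\dot P$ is at least $\frac12\sum_i(\dot p_i/p_i)^2$.*

*Proof.* The $\theta_a$ are also the eigenvalues of $S^{1/2}PS^{1/2}$, which is linear in $P$. Hence $\theta_k\ge\lambda/2>1$ and $\theta_{k+1}\le2K\nu\le\theta_k/2$.

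Put $\Xi=P^{-1}\dot P$ and $\xi_{ab}=u_a^\top\Xi u_b$. In the basis $(v_a)$, the perturbation $S^{1/2}\dot PS^{1/2}$ has entries $\sqrt{\theta_a\theta_b}\,\xi_{ab}$.

The Daleckii–Krein formula (Bhatia, 1997, Chapter V) gives the second derivative of a trace function $\mathrm{tr}\,\chi(\cdot)$. It is the sum of the squared entries of the perturbation in the eigenbasis, weighted by the divided differences of $\chi'$. Take $\chi=h$ near $\theta_1,\dots,\theta_k$ and $\chi=0$ near the other eigenvalues. The second derivative of $\sum_{a\le k}h(\theta_a)$ is then

$$\sum_{a,b\le k}\xi_{ab}^2+2\sum_{a\le k<b}\frac{(\theta_a-1)\theta_b}{\theta_a-\theta_b}\,\xi_{ab}^2\le8K\nu\sum_{a\le k}\|\Xi u_a\|^2 .$$

Moreover, $\sum_{a\le k}u_{a,i}^2\le\tilde S_{ii}/\theta_k=p_i/\theta_k\le4K/\lambda$. By (3), the right-hand side above is at most $32K^2(\nu/\lambda)\|\Xi\|_F^2\le\frac12\|\Xi\|_F^2$. The first sum in (6) has second derivative $\|\Xi\|_F^2$, which proves the claim. ∎

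Let $P^*$ be the unique minimizer of $\varphi$ over the box $I\preceq P\preceq KI$, and let $\varphi^*=\varphi(P^*)$. Integrating Lemma 1 along the segment from $P^*$ to $P$ gives, on this box,

$$\varphi(P)-\varphi^*\ge\frac{\|P-P^*\|_F^2}{4K^2}.\tag{8}$$

### A.3 Excluding competitors outside the box

**Lemma 2.** *Let $P\succeq I$ satisfy $\varphi(P)\le\varphi^*$, and let $V=\mathrm{span}(v_1,\dots,v_k)$. Then $\|\Pi_V-\Pi\|\le\sqrt\delta/2$.*

*Proof.* Since $\theta_k\ge\lambda>1$, formula (6) applies. Put $r_i=\mathrm{dist}^2(s_i,V)\le1$. The subspace $V$ is a leading eigenspace of $\sum_ip_is_is_i^\top$. It therefore minimizes $\sum_ip_i\,\mathrm{dist}^2(s_i,\cdot)$ among $k$-dimensional subspaces, with minimum $\sum_{b>k}\theta_b$. Thus

$$\varphi(P)=\sum_i(p_ir_i-\log p_i)+\sum_{a\le k}\log\theta_a+k.\tag{9}$$

*Step 1: an upper bound on $\varphi^*$.* Apply (9) to $\mathrm{diag}(1/\delta_i)$, which lies in the box. Replacing its optimal subspace by $\mathcal T$ can only increase the first sum. Hence

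$$\varphi^*\le d+\sum_i\log\delta_i+k\log(e\lambda_1/\delta).$$

*Step 2: a lower bound on $\varphi(P)$.* For any $k+1$ indices, there is a unit vector $a$ supported on them with $\sum_ia_i\Pi_Vs_i=0$. Assumption 1 and the Cauchy–Schwarz inequality give $\delta\le\|\sum_ia_is_i\|^2\le\sum r_i$, where the last sum is over those indices. So, if $\mathcal J$ indexes the $k$ smallest $r_i$, then $r_i\ge\delta/(k+1)$ for $i\notin\mathcal J$.

By interlacing and Assumption 1,

$$\sum_{a\le k}\log\theta_a\ge\log\det\tilde S_{\mathcal J\mathcal J}\ge\sum_{i\in\mathcal J}\log p_i+k\log\delta .$$

For $i\notin\mathcal J$, use $p_ir_i-\log p_i\ge1+\log r_i$. Then (9) yields $\varphi(P)\ge d+\sum_{i\notin\mathcal J}\log r_i+k\log\delta$. Together with Step 1 and $\delta_i\le1$, this gives

$$\sum_{i\notin\mathcal J}\log(r_i/\delta_i)\le k\log(e\lambda_1/\delta^2).\tag{10}$$

*Step 3: from residuals to angles.* Let $\Pi_1$ be the projector onto $(\mathcal T+V)\cap\mathcal T^\perp$, which has dimension at most $k$. Then $r_i\ge\delta_i-\|\Pi_1s_i\|^2$, so

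$$\sum_i(\delta_i-r_i)_+\le\mathrm{tr}(\Pi_1S)\le k\nu .$$

If $r_i\ge\delta_i$, then $\log(r_i/\delta_i)\ge r_i-\delta_i$. If $r_i<\delta_i$ and $i\notin\mathcal J$, we use $-\log y\le(1-y)(1-\log y)$ on $(0,1]$ to get

$$\log(r_i/\delta_i)\ge-\frac{\delta_i-r_i}{\delta}\log\frac{e(k+1)}\delta .$$

Insert these bounds into (10), and bound each term with $i\in\mathcal J$ by one. This gives

$$\sum_i(r_i-\delta_i)\le k+k\log\frac{e\lambda_1}{\delta^2}+\frac{k\nu}\delta\log\frac{e(k+1)}\delta\le\frac{4k\nu}\delta\log(e\lambda_1)\le\frac{\delta\lambda}{256}.$$

Here we used $\nu\ge\delta$, $\lambda_1\ge1024k/\delta$ and Assumption 2.

On the other hand, expanding in the eigenbasis of $S$ gives

$$\sum_i(r_i-\delta_i)=\mathrm{tr}\,S(\Pi-\Pi_V)\ge(\lambda-\nu)\big(k-\mathrm{tr}\,\Pi\Pi_V\big)\ge\tfrac\lambda2\|\Pi_V-\Pi\|^2 .$$

Hence $\|\Pi_V-\Pi\|^2\le\delta/128$. ∎

**Proof of Proposition 1.** Let $(W,\Psi)$ be any point with $f(W,\Psi)\le\varphi^*$. Such points exist, by the definition of $\varphi^*$. Let $(W_1,\Psi_1)$ be its EM update. Then $P_1\succeq I$ and $\varphi(P_1)\le\varphi^*$.

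Let $\hat W$ be the minimizer of $f(\cdot,\Psi_1)$ described above (6), and let $(W_2,\Psi_2)$ be the EM update of $(\hat W,\Psi_1)$. The span of $S^{1/2}P_1\hat W$ is the subspace $V$ of Lemma 2. By (5), $P_2$ lies in the box. Therefore

$$\varphi^*\ge f(W,\Psi)\ge f(W_1,\Psi_1)\ge f(\hat W,\Psi_1)\ge f(W_2,\Psi_2)\ge\varphi(P_2)\ge\varphi^* .$$

Equality holds throughout, so $f^*=\varphi^*$ and $P_2=P^*$. Neither EM step changed $f$, so $P=P_1=P_2=P^*$. Finally, $\theta_k>\max(1,\theta_{k+1})$ at $P^*$, which determines $WW^\top$. ∎

## Appendix B. Details of the EM dynamics in $\mathcal B$

The definition of $\tan$ gives $\tan(S^\beta W)\le(\nu/\lambda)^\beta\tan(W)$ for $\beta>0$.

For $W$ of rank $k$, write the polar decomposition $P^{1/2}W=OG^{1/2}$, where $O^\top O=I_k$ and $G=M-I$. Define

$$B=O^\top\tilde SO,\qquad Z=(I-OO^\top)\tilde SO,\qquad J=M^{-1}G^{1/2}.$$

The matrix $J$ is symmetric with $\|J\|\le\frac12$, and

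$$P^{1/2}SR^\top=(OB+Z)J,\qquad Q=M^{-1}+JBJ.\tag{11}$$

**Proof of Proposition 2.** Take $w\in\mathrm{span}(W)$, and put $w_1=\Pi w$, $w_2=w-w_1$ and $\|y\|_P=\|P^{1/2}y\|$. On $\mathcal B$,

$$\|w_2\|_P\le\sqrt K\|w_2\|\le\tfrac12\|w_1\|\le\tfrac12\|w_1\|_P .$$

It follows that $\|w_1\|_P\,\|\Pi Pw\|\ge w_1^\top Pw\ge\frac12\|w_1\|_P^2$. Hence

$$\|\Pi Pw\|\ge\tfrac12\|w_1\|_P\ge\tfrac13\|w\|_P .\tag{12}$$

Since $\|Pw\|\le\sqrt K\|w\|_P$, we obtain $\tan(PW)\le3\sqrt K$. By (2) and (3),

$$\tan(W_+)\le3\sqrt K\,\frac\nu\lambda\le\frac1{2\sqrt K},\qquad \tan(S^{1/2}PW)\le3\sqrt{\frac{K\nu}\lambda}\le\frac{\sqrt\delta}2 .$$

The second bound and (5) give $I\preceq P_+\preceq KI$. ∎

Inequality (12) also gives $w^\top PSPw\ge\frac\lambda9\|w\|_P^2$. Thus, on $\mathcal B$,

$$\tfrac\lambda9I\preceq B\preceq K\lambda_1I.\tag{13}$$

**Proof of Proposition 3.** By (11), $O^\top P^{1/2}W_+=BJQ^{-1}$. Whenever $B\succ0$, the inverse of this matrix is $QJ^{-1}B^{-1}=J+G^{-1/2}B^{-1}$. Therefore

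$$\frac1{\sigma_{\min}(P^{1/2}W_+)}\le\frac12+\frac1{\lambda_{\min}(B)\,\sigma_{\min}(P^{1/2}W)}.\tag{14}$$

Part 1 follows from $I\preceq P\preceq KI$, from (13), and from $9\sqrt K/\lambda\le\frac12$.

For part 2, we have $Q_0\succeq M_0^{-1}\succeq c^{-1}I$. If $Q_t\succeq c^{-1}I$, then (4) gives $W_{t+1}W_{t+1}^\top\preceq cS$. Conversely, suppose $WW^\top\preceq cS$. Since $RW=I-M^{-1}$,

$$Q\succeq M^{-1}+c^{-1}(I-M^{-1})^2\succeq c^{-1}I,$$

because $y+(1-y)^2/c\ge1/c$ for $y\ge0$ and $c\ge2$. Induction completes the proof. ∎

The next lemma shows that the update of $W$ makes progress whenever $W$ is suboptimal for the current variances.

**Lemma 3.** *Under the hypotheses of Proposition 4, $f(W,\Psi)-\varphi(P)\le A\Delta$, where $A=3K\lambda_1\log(1+c)$.*

*Proof.* Let $X=B^{1/2}M^{-1}B^{1/2}$.

*Step 1: a lower bound on $\Delta$.* From (11),

$$P^{1/2}(W_+-W)Q=\big[O(M^{-1}B-I)+Z\big]J,\qquad JQ^{-1}J=(B+I+G^{-1})^{-1}.$$

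By (3) and (13), $I+G^{-1}\preceq(1+4K)I\preceq B$. Hence $JQ^{-1}J\succeq\frac12B^{-1}$. We also have $O^\top Z=0$ and $(M^{-1}B-I)B^{-1/2}=B^{-1/2}(X-I)$. Therefore

$$\Delta\ge\frac{\|X-I\|_F^2}{2K\lambda_1}+\frac12\mathrm{tr}(ZB^{-1}Z^\top).\tag{15}$$

*Step 2: splitting the gap.* The Woodbury identity gives

$$f(W,\Psi)=\log\det\Psi+\mathrm{tr}\,\tilde S+\log\det M-\mathrm{tr}\,B+\mathrm{tr}\,X .$$

Subtract (6) and use $\det B\le\prod_{a\le k}\theta_a$. This yields

$$f(W,\Psi)-\varphi(P)\le\mathrm{tr}\,h(X)+\Big(\sum_{a\le k}\theta_a-\mathrm{tr}\,B\Big).\tag{16}$$

*Step 3: the scaling term.* The hypothesis $WW^\top\preceq cS$ implies $G\preceq cB$. Hence $M\preceq(1+c)B$ and $X\succeq(1+c)^{-1}I$.

For $y\ge1$, we have $h(y)\le\frac12(y-1)^2$. For $y<1$, the series $h(y)=\sum_{j\ge2}(1-y)^j/j$ gives $h(y)\le(1-y)^2(\frac12-\log y)$. Thus

$$\mathrm{tr}\,h(X)\le\tfrac32\log(1+c)\,\|X-I\|_F^2 .$$

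*Step 4: the directional term, by Lehmann's argument.* Let $\gamma=\lambda/18$. Then $\theta_{k+1}\le K\nu<\gamma<\theta_k$, and $B_\gamma=B-\gamma I\succeq B/2$.

Compress $(\tilde S-\gamma I)^{-1}$ to the span of $(\tilde S-\gamma I)O=OB_\gamma+Z$. The eigenvalues of the compression are those of $(B_\gamma^2+Z^\top Z)^{-1}B_\gamma$, and they are positive. By interlacing, they are bounded in order by the $k$ largest eigenvalues of $(\tilde S-\gamma I)^{-1}$, which are the numbers $1/(\theta_a-\gamma)$ with $a\le k$. Summing the reciprocals gives

$$\sum_{a\le k}(\theta_a-\gamma)\le\mathrm{tr}\,B_\gamma+\mathrm{tr}(B_\gamma^{-1}Z^\top Z).$$

So $\sum_{a\le k}\theta_a-\mathrm{tr}\,B\le2\,\mathrm{tr}(ZB^{-1}Z^\top)$. Insert Steps 3 and 4 into (16) and compare with (15), noting that $A\ge4$. ∎

**Proof of Proposition 4.** Split the gap as

$$f(W,\Psi)-f^*=D_1+D_2,\qquad D_1=f(W,\Psi)-\varphi(P),\qquad D_2=\varphi(P)-\varphi^* .$$

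Write $f_+=f(W_+,\Psi_+)$. By (7) and Lemma 3,

$$f_+-f^*\le(1-1/A)D_1+D_2.\tag{17}$$

We now derive a second bound, which contracts $D_2$. Let

$$s=\frac1{16K^2},\qquad P^{\pm}=P\pm s(P^*-P),\qquad y_i=\frac{p_i^*-p_i}{p_i}.$$

Since $|y_i|\le K$, both $P^+$ and $P^-$ lie in the region of Lemma 1. The function $g(\bar P)+\sum_i\log\bar p_i$ is affine. Together with (8), this gives

$$g(P^+)+g(P^-)-2g(P)=-\sum_i\log(1-s^2y_i^2)\le2s^2\|P-P^*\|_F^2\le\tfrac s2D_2 .$$

By (7) and the convexity of $\varphi$, we have $g(P^-)\ge\varphi(P^-)\ge\varphi(P)+sD_2$. Also by (7), $g(P)\le\varphi(P)+D_1$ and $f_+\le g(P^+)$. Therefore

$$f_+-f^*\le2D_1+(1-s/2)D_2.\tag{18}$$

Average (18) and (17) with weights $1/(4A)$ and $1-1/(4A)$. The coefficient of $D_1$ is at most $1-1/(2A)$, and that of $D_2$ is $1-s/(8A)$. The claim follows, since $8A/s=384K^3\lambda_1\log(1+c)$. ∎

## Appendix C. Details of the analysis of the random initialization

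**Proof of Theorem 1.**

*Step 1: the initial alignment.* By Markov's inequality, $\|\Gamma\|_F^2\le4dk/\eta$ with probability at least $1-\eta/4$.

In an orthonormal basis of $\mathcal T$, the matrix $\Pi\Gamma$ is a $k\times k$ standard Gaussian matrix. The distance from each column to the span of the others is distributed as $|\mathcal N(0,1)|$. All $k$ distances therefore exceed $\eta/(4k)$ with probability at least $1-\eta/4$. Their reciprocals are the row norms of the inverse matrix, so in that case $\sigma_{\min}(\Pi\Gamma)\ge\eta/(4k^{3/2})$.

With probability at least $1-\eta/2$, we thus have

$$\tan(W_0)\le\tau,\qquad\|W_0\|\le\alpha\tau/4,\qquad\sigma_{\min}(\Pi W_0)\ge\alpha/\tau .$$

We show next that, in both cases, there is a time $1\le t_1\le T+1$ with

$$(W_{t_1},\Psi_{t_1})\in\mathcal B,\qquad\sigma_{\min}(W_{t_1})^{-1}\le1+\tau^3/\alpha.\tag{19}$$

*Step 2: case (a).* Put $\omega_t=(4\lambda_1)^t\|W_0\|$, so that $\omega_{T+1}\le1/(4\tau)$. We claim that

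$$\|W_t\|\le\omega_t,\qquad I\preceq P_t\preceq(1+\omega_t)I\qquad\text{for }t\le T+1 .$$

This holds at $t=0$. If it holds at some $t\le T$, then $\|M_t\|\le2$, $\|H_t\|\le1$ and $\|SP_tW_t\|\le\omega_{t+1}/2$. Equation (2) then gives $\|W_{t+1}\|\le\omega_{t+1}$ and $0\le1-\psi_{t+1,i}\le\omega_{t+1}^2/4$. This proves the claim.

Now let $t\le T$, and suppose $\tan(W_t)\le\tau_t$ for some $\tau_t\in[1,\tau]$. Every $w\in\mathrm{span}(W_t)$ satisfies

$$\|P_tw-w\|\le\frac{\|w\|}{4\tau}\le\frac12\|\Pi w\| .$$

Hence $\|\Pi P_tw\|\ge\frac12\|\Pi w\|$ and $\tan(P_tW_t)\le3\tau_t$. By (2) and $\|H_t+M_t\|\le3$,

$$\tan(W_{t+1})\le\frac{3\nu}\lambda\tau_t,\qquad\sigma_{\min}(\Pi W_{t+1})\ge\frac\lambda6\sigma_{\min}(\Pi W_t)\ge\sigma_{\min}(\Pi W_t).$$

Apply this inductively with $\tau_t=\max\{1,\tau(3\nu/\lambda)^t\}$. Since $\tau_T=1$, we get $\tan(W_{T+1})\le3\nu/\lambda\le1/(2\sqrt K)$. So (19) holds with $t_1=T+1$.

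*Step 3: case (b).* Here $\tan(W_1)\le\tau\nu/\lambda\le1/K\le1/(2\sqrt K)$. At time zero, $P=I$ and $B\succeq\lambda(1+\tau^2)^{-1}I$. Inequality (14) therefore gives the second part of (19) with $t_1=1$. It remains to bound $\Psi_1$ from below.

Let $m=\mathrm{tr}\,N$. Then $m\ge\delta d\ge\delta k\lambda\ge4k\tau\nu$. We have

$$\mathbb E\|\Gamma^\top N\Gamma-mI\|_F^2=k(k+1)\,\mathrm{tr}\,N^2\le k(k+1)\nu m .$$

By Markov's inequality, $\Gamma^\top N\Gamma\succeq\frac m2I$ except with probability at most $(k+1)/\tau\le\eta/4$.

Let $e_i$ be the $i$-th coordinate vector. The variable $\|\Gamma^\top Ne_i\|^2$ is distributed as $(N^2)_{ii}\chi_k^2$, and $(N^2)_{ii}\le\nu\delta_i$. Since $\mathbb E(\chi_k^2)^2\le3k^2$, we have $\|\Gamma^\top Ne_i\|^2\le\frac38m\delta_i$ for all $i$, except with probability at most $4d/(3\tau^2)\le\eta/4$.

On these events, we apply (4) and project onto $\mathcal T^\perp$:

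$$\psi_{1,i}\ge\mathrm{dist}^2\big(N^{1/2}e_i,\mathrm{span}(N^{1/2}\Gamma)\big)=\delta_i-e_i^\top N\Gamma(\Gamma^\top N\Gamma)^{-1}\Gamma^\top Ne_i\ge\frac{\delta_i}4\ge\frac1K .$$

This establishes (19).

*Step 4: conclusion.* By Proposition 2, the iterates stay in $\mathcal B$ from time $t_1$ on. By Proposition 3,

$$\sigma_{\min}(W_{t_1+j})^{-1}\le\sqrt K+2^{-j}(1+\tau^3/\alpha).$$

Proposition 4 therefore applies at every $t\ge t_0$, with $c=2+\|W_0\|^2$ and $\log(1+c)=\ell$.

It remains to bound the gap at time $t_0$. There $M\preceq(1+c)B$, so

$$f\le\log\det M+\mathrm{tr}\,\tilde S\le k\ell+k\log(K\lambda_1)+Kd .$$

Assumption 2 gives $k\log(K\lambda_1)\le k\lambda\le d$. Also, $f^*\ge\log\det\Psi^*\ge-Kd$. The gap is thus at most $3Kd\,\ell$. ∎

**Proof of Corollary 1.** Let $\varepsilon_t=f(W_t,\Psi_t)-f^*$ and $t\ge t_0$. By (8),

$$\|\Psi_t-\Psi^*\|_F^2\le\|P_t-P^*\|_F^2\le4K^2\varepsilon_t .$$

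By (7) and Proposition 3, $\|W_{t+1}-W_t\|_F^2\le c\Delta_t\le c\,\varepsilon_t$. Summing a geometric series shows that $W_t$ converges at the stated rate. By continuity, the limit minimizes $f$. ∎

**Proof of Corollary 2.** Let $\mu=\lambda_{\min}(L^\top L)$. Since $k\mu\le d$, the hypothesis implies $\min(n,d)\ge C_0k^2\log d$. Write the $n\times d$ data matrix as $\mathbf X=\mathbf FL^\top+\mathbf E$, where $\mathbf F$ is standard Gaussian and $\mathbf E$ is independent of it, with $\mathcal N(0,\Omega)$ rows.

For $n\ge j$, the singular values of an $n\times j$ standard Gaussian matrix lie within $\sqrt j+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). For $C_0$ large, a union bound shows that the following hold together with probability at least $1-1/d$:

- every principal submatrix of $\mathbf X^\top\mathbf X/n$ of size $k+1$ lies between $\frac12$ and $2$ times the corresponding submatrix of $\Sigma$;
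- $\mathbf F^\top\mathbf F\succeq\frac n2I$ and $\|\mathbf E\|^2\le8b(n+d)$;
- every column of $\mathbf E$ has squared distance at least $n\delta_0/2$ from $\mathrm{span}(\mathbf F)$.

Normalize the columns of $\mathbf X$ to unit length, obtaining $\bar{\mathbf X}=\mathbf F\bar L^\top+\bar{\mathbf E}$ and $S=\bar{\mathbf X}^\top\bar{\mathbf X}$. The principal submatrices of $S$ of size $k+1$ have eigenvalues at least $\delta_0/4$. Weyl's inequalities give

$$\nu\le\|\bar{\mathbf E}\|^2\le16b(1+d/n),\qquad\sqrt\lambda\ge\tfrac12\sqrt\mu-\|\bar{\mathbf E}\|\ge\tfrac14\sqrt\mu .$$

Since $\lambda_1\le d$, Assumption 2 follows with $\delta=\delta_0/16$.

Finally, $\sqrt{\delta_i}$ is the distance from column $i$ of $\bar{\mathbf X}$ to the leading $k$-dimensional left singular space of $\bar{\mathbf X}$. Each unit vector of that space equals $\bar{\mathbf X}a$ for some $a$ with $\|a\|\le\lambda^{-1/2}$. It therefore lies within $\|\bar{\mathbf E}\|/\sqrt\lambda\le\sqrt{\delta_0}/4$ of $\mathrm{span}(\mathbf F)$. Each column of $\bar{\mathbf X}$ is at distance at least $\sqrt{\delta_0}/2$ from $\mathrm{span}(\mathbf F)$. Hence $\delta_i\ge\delta_0/16$. ∎

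## Appendix D. Details of the two-factor counterexample

**Proof of Theorem 2.** Let $d=4m+1$. Since EM commutes with rescaling, it suffices to construct a covariance matrix.

*Step 1: the model.* Fix $\rho\in(0,\frac14]$, and put $\rho_1=\rho$ and $\rho_2=2\rho$. Divide $4m$ variables into two types of size $2m$. In type $j$, give $m$ variables the loadings $(2^{-1/2},\rho_j)$ and the other $m$ the loadings $(2^{-1/2},-\rho_j)$. Call the resulting matrix $L$.

Let $y=L\zeta+\epsilon$, where $\zeta\sim\mathcal N(0,I_2)$ and the noise variance in type $j$ is $\frac12-\rho_j^2\ge\frac14$. The covariance $S_y$ of $y$ has unit diagonal and positive entries.

Let $x_0\sim\mathcal N(0,1)$ be independent of $(\zeta,\epsilon)$, and let $S$ be the covariance of $(x_0,\ x_0\mathbf 1+y)$. Its entries are positive. Given the factors $(\zeta_1+\sqrt2x_0,\ \zeta_2)$, the $d$ variables are independent, and $x_0$ has conditional variance $\frac13$. This proves part 1.

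*Step 2: a one-factor fit of $S_y$.* We claim that, for a suitable $\rho$, the one-factor objective $f_y$ associated with $S_y$ has a strict local minimizer $(\hat w,\hat\Psi)$ that is positive and constant on each type.

Suppose first that $m=1$. At $\rho=0$ the one-factor model is exact, with $w=2^{-1/2}\mathbf 1$. The Hessian of $f_y$ there is the quadratic form

$$\|S_y^{-1/2}(\dot ww^\top+w\dot w^\top+\dot\Psi)S_y^{-1/2}\|_F^2 .$$

It is positive definite, since $\dot w_i+\dot w_l=0$ for all $i\ne l$ forces $\dot w=0$. For small $\rho>0$, the implicit function theorem gives a unique nearby critical point, which is a strict local minimizer. The permutations that preserve $S_y$ act transitively on each type, so uniqueness makes this point constant on types.

Suppose next that $m$ is large, and take $\rho=m^{-1/4}$. The columns of $L$ are orthogonal, with squared norms $2m$ and $10\sqrt m$. Thus $\lambda_1(S_y)\ge2m$, $\lambda_2(S_y)\le10\sqrt m+1$ and $S_y\succeq\frac14I$. Proposition 1 applies to $S_y$ with $k=1$ and gives a minimizer that is unique up to sign. Its loading vector is a positive diagonal matrix times a Perron vector, so it can be taken positive. Uniqueness again makes it constant on types.

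In this second case, the correlation matrix of $S$ has $\lambda_2\ge5\sqrt m$, $\lambda_3\le1$ and $\lambda_d\ge\frac18$. This proves part 3.

*Step 3: the sign of the residual.* Put $\hat C=\hat w\hat w^\top+\hat\Psi$ and $E=S_y-\hat C$. Stationarity in $w$ gives $E\hat C^{-1}\hat w=0$. The vector $\hat C^{-1}\hat w$ is a positive multiple of $\hat\Psi^{-1}\hat w$, so $\hat C^{-1}E\hat C^{-1}=\hat\Psi^{-1}E\hat\Psi^{-1}$. Stationarity in $\Psi$ then gives $\mathrm{diag}(E)=0$.

Let $w_1,w_2$ be the values of $\hat w$ on the two types. On vectors that are constant on types, $E$ acts as

$$\begin{pmatrix}q_1&q\\ q&q_2\end{pmatrix},\qquad q_j=(2m-1)\big(\tfrac12-w_j^2\big)-\rho_j^2,\qquad q=2m\big(\tfrac12-w_1w_2\big).$$

This matrix annihilates the positive vector with entries $w_j/(1-w_j^2)$.

If $q\le0$, it follows that $q_1,q_2\ge0$. Then $w_1^2,w_2^2<\frac12$, so $q>0$, a contradiction. Hence $q>0$ and $q_1,q_2<0$, and the matrix is negative semidefinite of rank one.

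Moreover, $w_1\ne w_2$. Otherwise the null vector would be proportional to $(1,1)$, which forces $q_1=q_2$ and hence $\rho_1=\rho_2$. The vector $\hat C^{-1}\mathbf 1$ is constant on types and is therefore not parallel to the null vector $\hat C^{-1}\hat w$. We conclude that

$$\mathbf 1^\top\hat C^{-1}E\,\hat C^{-1}\mathbf 1<0.\tag{20}$$

*Step 4: a Heywood local optimum.* Extend $f$ to parameters with $\Psi\succeq0$ and $C\succ0$. When the row of $W$ for $x_0$ is non-zero, we can rotate $W$ so that

$$W=\begin{pmatrix}\omega&0\\ v&w\end{pmatrix},\quad\omega>0,\qquad\Psi=\mathrm{diag}(\psi_0,\Psi_y).$$

Replace $(\omega,v,\psi_0)$ by the coordinates

$$\sigma=\omega^2+\psi_0,\qquad\beta=\omega v/\sigma,\qquad u=\psi_0\sigma/\omega^2\ge0 .$$

Under the fitted model, $x_0$ has variance $\sigma$. Given $x_0$, the other variables have mean $\beta x_0$ and covariance $C_y=ww^\top+\Psi_y+u\beta\beta^\top$. Consequently,

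$$f=\log\sigma+\frac1\sigma+\log\det C_y+\mathrm{tr}(C_y^{-1}S_y)+(\beta-\mathbf 1)^\top C_y^{-1}(\beta-\mathbf 1).$$

By Step 2, the point $(\sigma,\beta,w,\Psi_y)=(1,\mathbf 1,\hat w,\hat\Psi)$ is a strict local minimizer on the face $u=0$. By (20), $\partial f/\partial u>0$ at this point, and hence nearby. It is therefore a strict local minimizer on $\{u\ge0\}$.

Let $\mathcal K$ be its orbit under right multiplication of $W$ by orthogonal matrices. This set is compact, and $f$ takes a constant value $f_{\mathcal K}$ on it. Since $E\ne0$, we have $C\ne S$ on $\mathcal K$. The global minimum is attained exactly when $C=S$, so $f_{\mathcal K}>f^*$.

*Step 5: EM is trapped.* The identities $R=W^\top C^{-1}$ and $M^{-1}=I-RW$ extend $R$ and $Q$ continuously to a neighborhood of $\mathcal K$. On $\mathcal K$, stationarity in $W$ gives $SR^\top=W$, and hence $Q=I$. So the map (1) also extends continuously. Since $\mathrm{diag}(C)=\mathrm{diag}(S)$ on $\mathcal K$, every point of $\mathcal K$ is fixed.

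In the closed parameter space, choose a compact neighborhood $\mathcal U$ of $\mathcal K$ on which the map is continuous and $f>f_{\mathcal K}$ off $\mathcal K$. Choose a relatively open neighborhood $\mathcal V\subset\mathcal U$ of $\mathcal K$ whose closure is mapped into the relative interior of $\mathcal U$. Pick a level $\bar f$ with $f_{\mathcal K}<\bar f<\min_{\mathcal U\setminus\mathcal V}f$.

The set

$$\{(W,\Psi)\in\mathcal V:\ \Psi\succ0,\ f(W,\Psi)<\bar f\}$$

is open and non-empty. It is invariant, because an EM step from it lands in $\mathcal U$, keeps $\Psi\succ0$ and does not increase $f$. On this set, $f\ge\min_{\mathcal U}f>f^*$.

The inclusion and the strict inequalities used here involve only compact sets, and $f^*$ is upper semicontinuous in $S$. They therefore persist under small perturbations of $S$. This proves part 2. ∎
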